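# Statistical Limits of Compressive Mixture Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what is lost when a Gaussian mixture is learned from a sketch, that is, from a sum of features of the samples. Consider $k$ components with known covariance in dimension $d$, with means at least $\Delta$ apart and $k$ polynomially related to $d$. We prove that sketches of polynomial size achieve a polynomial learning rate if and only if $\Delta=\Omega(\sqrt d)$, although no separation is needed with the full data. The lower bound holds for every feature function and every decoder, assuming only that the sum is stored in finitely many bits. Below the threshold, we determine the cost of sketching up to one logarithm in the exponent, using $\tilde O(kd)$ features. For dominated star-shaped models, we also show that any successful sketch implies a lower restricted isometry property for some kernel.

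## 1 Introduction

Compressive statistical learning [10] replaces $n$ samples by the average of a feature function chosen before seeing them. Gribonval, Blanchard, Keriven and Traonmilin [11] proved that random Fourier features allow one to learn a mixture of $k$ Gaussians with known covariance in this way. If the means are $\Delta$ apart in dimension $d$, both their sketch size and their sample size contain a factor
$$k^{\Theta(L^2)},\qquad L:=\sqrt d/\Delta .$$
With the full data, $\tilde O(kd/\epsilon^2)$ samples give total variation error $\epsilon$ at any separation [1], and a polynomial-time learner was recently obtained [7]. The conclusion of [11] asks for lower bounds on the separation. Is the gap caused by Fourier features, by least-squares decoding, or by sketching itself? We show that it is caused by sketching itself.

For **arbitrary additive sketches** stored in $b\ge\log_2 n$ bits, we prove an unconditional lower bound. To state it simply, fix $\alpha>0$ and let $k\ge L$ with $L$ large. Every decoder then has worst-case error at least
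$$c\,b^{-12}n^{-\alpha}\qquad\text{for all } n\le k^{c_\alpha L/\log L}.$$
In this range of $n$, a sketch is essentially at most polynomially better than a subsample of the same size.

For **least-squares decoding**, we construct $O(kd\log(nR))$ bounded features, where $R$ bounds the norm of the means, that give error
$$k^{O(L)}\sqrt{d\log n/n}.$$
The exponential factor disappears from the sketch size, and its exponent in the sample size drops from $L^2$ to $L$. Together, the two bounds place the threshold for polynomial learning at $\Delta\asymp\sqrt d$. We also give a guarantee with no separation.

To our knowledge, no earlier lower bound on the separation applies to all additive sketches. The refined analysis in [2] keeps the kernels and separation conditions of [11], and [22] develops Hölder-type guarantees. Our hard instances use moment matching in a hidden subspace, an idea from statistical query lower bounds [6] that was used against non-adaptive queries in [5]. Such arguments need noise in the answers, and an exact sum has none. Memory–sample tradeoffs [8, 15] apply to all streaming algorithms, whereas our instances are easy for one-pass streaming (Remark 3.4). A $\sqrt d$ barrier for one particular algorithm, gradient EM, appears in [24].

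Section 2 sets up the framework and states a general converse to the guarantees of [10]. Section 3 states the results on Gaussian mixtures. Section 4 develops tools for arbitrary sketches, and Section 5 applies them to mixtures. The upper bounds are proved in the appendix.

## 2 Overview of learning from additive sketches

Throughout, $n\ge2$, and $C,c$ denote positive universal constants that may change from line to line. For a signed measure $\mu$ on the sample space $\mathcal Z$ we write $\|\mu\|_{\rm TV}=|\mu|(\mathcal Z)$. For a positive semi-definite kernel $\kappa$ we write $\|\mu\|_\kappa^2=\iint\kappa\,d\mu\,d\mu$.

### 2.1 Principles

A Hilbert-valued feature function $\Phi$ defines the sketch $\mathbf y=\frac1n\sum_i\Phi(X_i)$ and the operator $\mathcal A(\pi)=\int\Phi\,d\pi$. The *lower restricted isometry property* (LRIP) on a model set $\mathfrak S$ reads
$$\|\tau-\tau'\|_{\rm TV}\le C_{\mathcal A}\|\mathcal A(\tau)-\mathcal A(\tau')\|_2+\eta\qquad\forall\tau,\tau'\in\mathfrak S.\tag{1}$$
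Suppose that $\|\Phi\|_2\le1$ and that the $X_i$ are i.i.d. from $\pi\in\mathfrak S$. Then $\mathbb E\|\mathbf y-\mathcal A(\pi)\|_2\le n^{-1/2}$, so a minimizer $\hat\pi$ of $\|\mathcal A(\tau)-\mathbf y\|_2$ over $\mathfrak S$ satisfies
$$\mathbb E\|\hat\pi-\pi\|_{\rm TV}\le 2C_{\mathcal A}/\sqrt n+\eta.\tag{2}$$

A lower bound for all methods must count bits, since one real number can encode a whole histogram.

**Definition 2.1.** A *$b$-bit additive sketch*, for an integer $b\ge1$, consists of an abelian group $G$ with $|G|\le2^b$ and a measurable map $\Phi:\mathcal Z\to G$. The map may be random, independently of the data. A decoder is any function $\hat\pi$ of $\Phi$ and $\sum_{i=1}^n\Phi(X_i)$. The *sketched minimax risk* is
$$\mathcal R_{n,b}(\mathfrak S):=\inf_{G,\Phi,\hat\pi}\ \sup_{\pi\in\mathfrak S}\ \mathbb E\|\hat\pi-\pi\|_{\rm TV}.$$

This covers integer counters, hashed histograms, and the modular sums of one-round secure aggregation. By rounding the features, it also covers any $\Phi:\mathcal Z\to[-1,1]^m$ whose decoder tolerates an error $2^{-p}$ in each coordinate of $\mathbf y$, with $b=O(m(p+\log n))$.

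### 2.2 Necessity of the LRIP

An LRIP is known to be necessary for decoders that withstand adversarial noise [4]. The following converse needs no robustness. It is proved in Section 4.1.

**Theorem 2.2.** *Let $Q$ be a probability distribution and $M\ge1$. Assume that every $\pi\in\mathfrak S$ satisfies $\pi\le MQ$, and that $(1-\theta)Q+\theta\pi\in\mathfrak S$ for all $\theta\in[0,1]$. Suppose that a $b$-bit additive sketch and a decoder achieve $\sup_{\pi\in\mathfrak S}\mathbb E\|\hat\pi-\pi\|\le\epsilon$ for some seminorm $\|\cdot\|$. Then there is a kernel $\kappa$ with $\int\kappa(x,x)\,dQ(x)\le1$ such that*
$$\|\pi-\pi'\|\le16\,\epsilon\sqrt{nb}\,\|\pi-\pi'\|_\kappa+44Mb\,\epsilon\qquad\forall\pi,\pi'\in\mathfrak S .$$

Arguing as for (2), a minimizer over $\mathfrak S$ of the $\kappa$-distance to the empirical distribution has risk at most $76Mb\,\epsilon$. On such models, kernel moment fitting therefore matches every $b$-bit additive sketch up to a factor $O(Mb)$. Gaussian mixtures with $k$ components do not satisfy these assumptions, and most of our work goes into doing without them.

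## 3 Compressive Gaussian Mixture Modeling

### 3.1 Main theoretical guarantees

**Model set.** After a linear change of variables, the known covariance is the identity. Write $\pi_c=\mathcal N(c,I_d)$ and $\gamma=\pi_0$. Let $\mathfrak S_{k,\Delta,R}$ be the set of mixtures of at most $k$ distributions $\pi_c$, with arbitrary weights, whose means have norm at most $R$ and are pairwise at least $\Delta$ apart. We always take $k\ge2$ and $R\ge\sqrt d$. The range of interest is
$$C_0\sqrt{\log k}\le\Delta\le\sqrt d,\tag{3}$$
where $C_0$ is a large universal constant. In this range we set
$$L:=\sqrt d/\Delta,\qquad \Lambda:=\min(k,L)\,\log(kL).$$

**Choice of a sketching function.** For an integer $D\ge d$, consider the multiscale kernel
$$\kappa(x,x'):=\sum_{j=1}^{D}2^{-j}\exp\Big(-\frac{j\,\|x-x'\|_2^2}{8D-4j}\Big).\tag{4}$$
Let $g_1,\dots,g_m$ be independent centered Gaussian processes with covariance $\kappa$ and continuous paths. Let $[\cdot]_T$ denote clipping to $[-T,T]$, with $T=\sqrt{2\log n}$. We use
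$$\Phi(x):=\frac1{T\sqrt m}\big([g_j(x)]_T\big)_{j=1}^m,\qquad\text{so that }\|\Phi(x)\|_2\le1 .$$

**Theorem 3.1.** *Let $\zeta\in(0,1)$ and $m\ge C\,(kd\log(nR)+\log(1/\zeta))$. Each of the following holds with probability at least $1-\zeta$.*

1. *Under (3) and with $D=d$, the LRIP (1) holds on $\mathfrak S_{k,\Delta,R}$ with*
$$C_{\mathcal A}=e^{C\Lambda}\sqrt{d\log n},\qquad\eta=C_{\mathcal A}/n .$$
2. *Let $\epsilon\in(0,1)$, $\ell=\log(k/\epsilon)$ and $D=\max(d,\lceil96\ell\rceil)$. The LRIP holds on the unseparated model $\mathfrak S_{k,0,R}$ with*
$$C_{\mathcal A}=e^{C\sqrt{D\ell}}\sqrt{\log n},\qquad\eta=\epsilon+C_{\mathcal A}/n .$$

*In both cases, $\mathcal R_{n,b}\le4C_{\mathcal A}/\sqrt n+\eta$ whenever $b\ge Ckd\log^2(nR)$.*

**Lower bounds.** The next theorem is our main result. It is proved in Section 5.

**Theorem 3.2.** *Assume (3), $k\ge12$ and $24/L\le\rho\le1/2$. Define*
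$$h:=\min(k,\rho L/2),\qquad\Gamma_\rho:=(1/\rho)^{\frac{h\log k}{24\log h}} .$$

1. *Let $\Phi$ be any measurable map from $\mathbb R^d$ to the unit ball of a separable Hilbert space. There are $\tau,\tau'\in\mathfrak S_{k,\Delta,R}$, with every mean of $\tau$ at least $\Delta$ away from every mean of $\tau'$, such that*
$$\|\tau-\tau'\|_{\rm TV}\ge1,\qquad\|\mathcal A(\tau)-\mathcal A(\tau')\|_2\le3/\Gamma_\rho .$$
2. *For all $n\le\Gamma_\rho$ and $b\ge\log_2n$,*
$$\mathcal R_{n,b}(\mathfrak S_{k,\Delta,R})\ \ge\ c\,b^{-12}\,n^{-4\rho^2}.$$

The first part bounds the LRIP constant from below, for any number of features. The second part applies to every decoder. For instance, a guarantee $\mathcal R_{n,b}\le\sqrt{K/n}$ at $n=\lfloor\Gamma_{1/4}\rfloor$ forces $Kb^{24}\ge c\,\Gamma_{1/4}^{1/2}$. Pinsker's inequality transfers the bound to the Kullback–Leibler excess risk used in [11]. A negative power of $b$ is to be expected, because hashing lets an additive sketch retain a random subsample [9].

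### 3.2 Role of the separation assumption

**Tradeoffs.** We have $h\ge\rho\min(k,L)/2$ and
$$\frac{\log k}{\log h}\ge\max\Big(1,\frac{\log k}{\log L}\Big)\ge\frac{\log(kL)}{2\log L}.$$
Hence
$$\log\Gamma_\rho\ \ge\ \frac{\rho\log(1/\rho)}{96}\cdot\frac{\Lambda}{\log L}.\tag{5}$$
For fixed $\rho$, the exponents in Theorems 3.1 and 3.2 thus differ by at most a factor $O(\log L)$. If $12\le k\le\sqrt L$, the choice $\rho=2k/L$ gives $\Gamma_\rho\ge L^{k/96}\ge e^{\Lambda/144}$, and the exponents agree up to a constant.

| Regime | Gribonval et al. [11] | Theorem 3.1 | Theorem 3.2 |
|---|---|---|---|
| $k\ge L$ | $k^{\Theta(L^2)}$ | $k^{O(L)}$ | $k^{\Omega(L/\log L)}$ |
| $k\le\sqrt L$ | $k^{\Theta(L^2)}$ | $L^{O(k)}$ | $L^{\Omega(k)}$ |
| $\Delta\asymp\sqrt{\log k}$, $k\ge\sqrt d$ | $2^{\Theta(d)}$ | $e^{O(\sqrt{d\log k})}$ | $e^{\Omega(\sqrt{d\log k}/\log d)}$ |

*Table 1: the exponential factor in the cost of sketching, for $k\ge12$ and $L\ge96$. In [11] it multiplies both the sample size and the sketch size. In Theorem 3.1 it multiplies only the sample size.*

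**Corollary 3.3.** *Let $k,\Delta,R$ depend on $d$, with $d^{1/A}\le k\le d^A$ and $\sqrt d\le R\le d^A$ for a fixed $A$, and with $\Delta\ge C_0\sqrt{\log k}$. For the model $\mathfrak S_{k,\Delta,R}$, the following are equivalent.*

1. *$\Delta=\Omega(\sqrt d)$.*
2. *There is $K$ such that, for all large $d$ and all $n$, $\mathcal R_{n,b}\le d^K\sqrt{\log n/n}$ with $b=\lceil Kkd\log^2(nd)\rceil$.*
3. *There are $K,\alpha>0$ such that, for all large $d$ and all $n$, $\mathcal R_{n,b}\le d^Kn^{-\alpha}$ with $b=\lceil(d\log n)^K\rceil$.*

*Proof.* Assume item 1. Replacing $\Delta$ by $\min(\Delta,\sqrt d)$ enlarges the model and gives $\Lambda=O(\log d)$, so Theorem 3.1 yields item 2. Item 2 implies item 3.

Assume item 3, with $K\ge2$ without loss of generality, and suppose that $L\to\infty$ along a subsequence. Fix $\rho\le1/2$ with $4\rho^2\le\alpha/2$. Since $\Lambda/\log L\ge\min(k,\,L\log k/\log L)$, inequality (5) gives $\log\Gamma_\rho/\log d\to\infty$. Theorem 3.2 therefore applies to $n=d^p$ for each fixed integer $p$ and large $d$. It gives $c\,n^{\alpha/2}\le d^Kb^{12}$, which fails for large $d$ when $p>26K/\alpha$. ∎

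**Remark 3.4.** The obstruction comes from fixing the features in advance. The mixtures used for Theorem 3.2(2) are well separated and have all weights at least $1/(2k)$. A one-pass algorithm can initialize on a polynomial number of stored samples [19] and then run EM iterations on fresh batches [14]. Each iteration is itself a sum of features, but those features depend on the earlier batches.

## 4 Establishing lower bounds for general additive sketches

Fix $\Phi:\mathcal Z\to G$ with $|G|\le2^b$, and write $\bar\mu$ for the push-forward of a measure $\mu$ by $\Phi$. The sketch of $n$ samples from $P$ has law $\bar P^{*n}$. Convolution with a probability distribution does not increase $\|\cdot\|_{\rm TV}$. We use Le Cam's two-point inequality, valid for any seminorm:
$$\mathbb E_P\|\hat\pi-P\|+\mathbb E_{P'}\|\hat\pi-P'\|\ \ge\ \|P-P'\|\,\big(1-\tfrac12\|\bar P^{*n}-\bar P'^{*n}\|_{\rm TV}\big).\tag{6}$$

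### 4.1 Smoothing by a background distribution

Set $n_0:=\lceil n/4\rceil-1$.

**Lemma 4.1.** *Let $Q,\pi,\pi'$ be probability distributions, $\mu=\pi-\pi'$ and $0<\theta\le1/2$. Put $P=(1-\theta)Q+\theta\pi$ and $P'=(1-\theta)Q+\theta\pi'$. Then*
$$\|\bar P^{*n}-\bar P'^{*n}\|_{\rm TV}\le\theta\,\big(n\|\bar\mu*\bar Q^{*n_0}\|_{\rm TV}+7\big).$$

*Proof.* The difference equals $\theta\sum_{i=0}^{n-1}\bar\mu*\bar P^{*i}*\bar P'^{*(n-1-i)}$. In each term, expand the last $n-1$ factors as mixtures. The number of factors equal to $\bar Q$ is binomial with parameters $n-1$ and $1-\theta\ge1/2$. By Hoeffding's inequality, it is less than $n_0\le(n-1)/4$ with probability at most $e^{-(n-1)/8}$. Each term thus has norm at most $\|\bar\mu*\bar Q^{*n_0}\|_{\rm TV}+2e^{-(n-1)/8}$. Finally, $2ne^{-(n-1)/8}\le7$. ∎

The next lemma is the entropy-increment bound for random walks [13]. Its use together with square roots of convolution powers is borrowed from geometric group theory [3, 18].

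**Lemma 4.2.** *For every $j\ge0$,*
$$\int\mathrm{KL}\big(\delta_{\Phi(x)}*\bar Q^{*j}\,\big\|\,\bar Q^{*(j+1)}\big)\,dQ(x)\le\frac b{j+1}.$$

*Proof.* Let $X_0,\dots,X_j$ be i.i.d. from $Q$ and $S=\sum_i\Phi(X_i)$. The integral is the mutual information $I(X_0;S)$. By symmetry and independence, $(j+1)I(X_0;S)\le I(X_0,\dots,X_j;S)\le\log|G|\le b$. ∎

*Proof of Theorem 2.2.* Let $q=\bar Q^{*n_0}$, $q'=\bar Q^{*(n_0+1)}$ and
$$\psi(x):=\sqrt{\delta_{\Phi(x)}*q}-\sqrt{q'}\ \in\ \ell^2(G).$$
The squared Hellinger distance is at most the KL divergence, so Lemma 4.2 gives $\int\|\psi\|_2^2\,dQ\le4b/n$. Define $\kappa(x,x')=\frac n{4b}\mathbb E_\Phi\langle\psi(x),\psi(x')\rangle$.

Let $\mu=\pi-\pi'$, which has mass zero and satisfies $|\mu|\le MQ$. Integrate the identity $\delta_{\Phi(x)}*q=q'+2\sqrt{q'}\,\psi(x)+\psi(x)^2$ against $\mu$. The Cauchy–Schwarz inequality gives
$$\|\bar\mu*q\|_{\rm TV}\le2\Big\|\int\psi\,d\mu\Big\|_2+\frac{4Mb}n .$$
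By Lemma 4.1, $\mathbb E_\Phi\|\bar P^{*n}-\bar P'^{*n}\|_{\rm TV}\le\theta W$, where $W=4\sqrt{nb}\,\|\mu\|_\kappa+11Mb$. Take $\theta=1/W$. Since $P,P'\in\mathfrak S$, averaging (6) over $\Phi$ gives $2\epsilon\ge\theta\|\mu\|/2$, that is, $\|\mu\|\le4\epsilon W$. ∎

### 4.2 From additive sketches to bounded moments

The map $\psi$ above depends on $Q$. For mixtures, the background will depend on the hidden means, so we need features that do not depend on it. Set
$$J:=\lceil\log_2n\rceil+1,\qquad n_1:=\lfloor n_0/J\rfloor,$$
so that $n_1+1\ge n/(4J)$.

**Definition 4.3.** The *visibility* of $g\in G$ against the background $Q$ is
$$V_Q(g):=\big\|\delta_g*\bar Q^{*n_1}-\bar Q^{*(n_1+1)}\big\|_{\rm TV}.$$
We say that $g$ is *generated* by $g_1,\dots,g_N$ if $g=\sum_i\sigma_ig_i$ with $\sigma_i\in\{-1,0,1\}$ and $\sum_i\sigma_i=1$.

Lemma 4.2 and Pinsker's inequality give
$$\int V_Q(\Phi(x))^2\,dQ(x)\le8bJ/n.\tag{7}$$
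The first item below is the usual counting argument for dissociated sets [21]. Related tools were applied to linear sketches in [12].

**Lemma 4.4.**

1. *A sequence in $G$ in which no term is generated by the preceding ones has length at most $2b$.*
2. *If $g$ is generated by $g_1,\dots,g_N$, then $V_Q(g)\le\sum_iV_Q(g_i)$.*

*Proof.* In such a sequence, distinct index sets of equal size have distinct sums. Otherwise, the last term of their symmetric difference would be generated by earlier terms. Since $\binom{2b+1}b>2^b$, item 1 follows.

Write $q=\bar Q^{*n_1}$. By translation invariance and the triangle inequality,
$$\|(\delta_{g_i-g_j}-\delta_0)*q\|_{\rm TV}=\|\delta_{g_i}*q-\delta_{g_j}*q\|_{\rm TV}\le V_Q(g_i)+V_Q(g_j).\tag{8}$$
Hence $V_Q(g'+g_i-g_j)\le V_Q(g')+V_Q(g_i)+V_Q(g_j)$ for every $g'$. A generated element is one term plus a sum of such differences, with all indices distinct. This proves item 2. ∎

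**Proposition 4.5.** *Let $B\subseteq\mathcal Z$ be measurable. There exist at most $2b$ landmarks $g_i\in\Phi(B^c)$ and a measurable map $\Psi$ from $\mathcal Z$ to a Euclidean unit ball, all depending only on $\Phi$, $b$ and $B$, with the following property. If $V_Q(g_i)\le1/(8b)$ for every landmark, then every difference $\mu$ of two probability distributions satisfies*
$$\|\bar\mu*\bar Q^{*n_0}\|_{\rm TV}\le e\,\Big\|\int\Psi\,d\mu\Big\|_2+|\mu|(B)+\frac2n .$$

*Proof.* We may assume $B^c\neq\emptyset$. Choose landmarks greedily in $\Phi(B^c)$ until they generate all of $\Phi(B^c)$. By Lemma 4.4 there are at most $2b$ of them. List the elements $\pm(g_i-g_1)$, keeping repetitions, as $f_1,\dots,f_K$ with $K\le4b$. For each $x\notin B$, fix a set $S(x)\subseteq\{1,\dots,K\}$, depending only on $\Phi(x)$, such that
$$\Phi(x)=g_1+\sum_{i\in S(x)}f_i .$$
For $I\subseteq\{1,\dots,K\}$, let $w_I=(4b)^{-|I|}$ and $E_I=\{x\notin B: I\subseteq S(x)\}$. Since $\sum_Iw_I\le e$, the map $\Psi=(\sqrt{w_I/e}\,\mathbf 1_{E_I})_I$ takes values in the unit ball.

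Let $q=\bar Q^{*n_1}$ and $\partial_i=\delta_{f_i}-\delta_0$, and let $\partial_I$ be the convolution of the $\partial_i$ over $i\in I$. By (8), $\|\partial_i*q\|_{\rm TV}\le1/(4b)$. Giving each $\partial_i$ its own copy of $q$ shows that
$$\|\partial_I*q^{*J}\|_{\rm TV}\le w_I\qquad\text{for }|I|\le J.$$
Now expand the convolution of the measures $\delta_0+\partial_i$ over $i\in S(x)$. Grouping the subsets of size at least $J$ by their $J$ smallest elements gives
$$\delta_{\Phi(x)-g_1}=\sum_{I\subseteq S(x),\,|I|<J}\partial_I\ +\sum_{I\subseteq S(x),\,|I|=J}\partial_I*\delta_{t(x,I)},$$
where $t(x,I)$ is the sum of the $f_i$ with $i\in S(x)$ and $i>\max I$. After convolution with $q^{*J}$, the second sum has norm at most $\binom KJ(4b)^{-J}\le1/J!\le1/n$. Integrating over $B^c$ against $\mu$, and bounding the contribution of $B$ trivially, we get
$$\|\bar\mu*q^{*J}\|_{\rm TV}\le\sum_Iw_I|\mu(E_I)|+\frac2n+|\mu|(B).$$
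By Cauchy–Schwarz, the sum is at most $e\|\int\Psi\,d\mu\|_2$. The claim follows because $Jn_1\le n_0$. ∎

## 5 Additive sketching of randomly embedded mixtures

We now work under the assumptions of Theorem 3.2. They imply $12\le h\le k$.

### 5.1 Separated mixtures with matching moments

**Lemma 5.1.** *There are an integer $t\ge\frac{h\log k}{24\log h}$, a set $\mathcal C$ of at most $k$ unit vectors in some $\mathbb R^{r+1}$ that are pairwise at least $1/h$ apart, and probability measures $\xi^+,\xi^-$ on disjoint subsets of $\mathcal C$ that agree on all polynomials of degree less than $t$.*

*Proof.* Take $r=\lfloor\log k/\log h\rfloor\ge1$ and $t=\lfloor rh/12\rfloor+1$. By a volume argument, the unit ball of $\mathbb R^r$ contains $\lceil h^r\rceil\le k$ points that are pairwise at least $1/h$ apart. Lift them to the unit sphere by $u\mapsto(u,\sqrt{1-\|u\|_2^2})$, which does not decrease distances. This defines $\mathcal C$.

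On the sphere, the square of the last coordinate can be eliminated. Polynomials of degree less than $t$ therefore span a space of dimension at most
$$2\binom{t-1+r}r\le\big(2e(1+h/12)\big)^r\le(eh/3)^r<|\mathcal C|.$$
So some nonzero signed measure on $\mathcal C$ annihilates them. It has mass zero, and we take $\xi^\pm$ to be its normalized positive and negative parts. ∎

Let $U$ be a $d\times(r+1)$ matrix with i.i.d. standard Gaussian entries, and define
$$\tau_U^\pm:=\sum_{a\in\mathcal C}\xi^\pm(a)\,\pi_{\rho Ua},\qquad Q_U:=\frac1{|\mathcal C|}\sum_{a\in\mathcal C}\pi_{\rho Ua},\qquad\mu_U:=\tau_U^+-\tau_U^- .$$
Averaged over $U$, each component $\pi_{\rho Ua}$ equals $\gamma_\rho:=\mathcal N(0,(1+\rho^2)I_d)$.

Call $U$ *admissible* if the means $\rho Ua$ have norm at most $\sqrt d$ and are pairwise at least $\Delta$ apart. A $\chi^2_d$ variable falls below $d/4$ with probability at most $e^{-0.3d}$, and the same bound holds for exceeding $4d$. Moreover, $\rho\sqrt d/(2h)\ge\Delta$ and $2\rho\le1$. Hence, by (3),
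$$\mathbb P(U\text{ is admissible})\ge1-k^2e^{-0.3d}\ge0.9 .$$
For admissible $U$, the nearest-mean rule misclassifies a sample with probability at most $ke^{-\Delta^2/8}\le1/4$. Consequently $\|\mu_U\|_{\rm TV}\ge1$.

Put $\varrho:=\rho/\sqrt{1+\rho^2}$.

**Lemma 5.2.** *Every measurable map $\Psi$ from $\mathbb R^d$ to the unit ball of a separable Hilbert space satisfies*
$$\mathbb E_U\Big\|\int\Psi\,d\mu_U\Big\|_2^2\le4/\Gamma_\rho^2 .$$

*Proof.* Let $W_j$ be the squared norm of the degree-$j$ part of the Hermite expansion of $\Psi$ in $L^2(\gamma_\rho)$, so that $\sum_jW_j\le1$. Let $Z,Z'$ be independent standard Gaussian vectors. Then $\rho Ua+Z$ and $\rho Ua'+Z'$ both have law $\gamma_\rho$, with coordinatewise correlation $\varrho^2\langle a,a'\rangle$. Mehler's formula [17, Ch. 11] gives, with $\nu=\xi^+-\xi^-$,
$$\mathbb E_U\Big\|\int\Psi\,d\mu_U\Big\|_2^2=\sum_{j\ge0}W_j\,\varrho^{2j}\iint\langle a,a'\rangle^j\,d\nu(a)\,d\nu(a').$$
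The double integral vanishes for $j<t$ and is always at most $4$. The sum is thus at most $4\rho^{2t}\le4/\Gamma_\rho^2$. ∎

*Proof of Theorem 3.2(1).* Apply Lemma 5.2 to $\Phi$. Some admissible $U$ satisfies $\|\mathcal A(\mu_U)\|_2^2\le4/(0.9\,\Gamma_\rho^2)$. Take $\tau=\tau_U^+$ and $\tau'=\tau^-_U$. ∎

### 5.2 Visibility does not depend much on the mixture

Fix $\Phi:\mathbb R^d\to G$ and write $V_U=V_{Q_U}$. By (7), a sample from $Q_U$ is rarely visible against $Q_U$. To choose landmarks before $U$ is drawn, we need the same for a point *independent* of $U$. A change of measure cannot give this, since $Q_U$ and $\gamma_\rho$ are nearly mutually singular. Instead, we generate the feature of such a point from the features of dependent samples of $Q_U$.

**Proposition 5.3.** *The set*
$$B:=\Big\{x:\ \mathbb P_U\big(V_U(\Phi(x))>\tfrac1{8b}\big)>\tfrac1{20b}\Big\}$$
*satisfies $\gamma_\rho(B)\le Cb^{11}J\,n^{4\rho^2-1}$.*

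*Proof.* Rescale by setting $\varphi(y)=\Phi(\sqrt{1+\rho^2}\,y)$ and $B'=B/\sqrt{1+\rho^2}$. Let $p=\gamma(B')=\gamma_\rho(B)$, and assume $p>0$. Put $\zeta=1/(20b)$ and $N=160b^2$.

**Step 1: a coupling.** Since $\varrho^2<1/4$, there is $\beta\in(0,1/2)$ with $\beta(1-\beta)=\varrho^2$. It satisfies $\beta\le2\varrho^2$. Draw independently the matrix $U$, a uniform $a\in\mathcal C$, and standard Gaussian vectors $Y_0,Z_1,\dots,Z_N$. Note that $Ua$ is standard Gaussian. Define
$$H=\sqrt\beta\,Y_0+\sqrt{1-\beta}\,Ua,\qquad Y_j=\sqrt\beta\,H+\sqrt{1-\beta}\,Z_j\quad(1\le j\le N).$$

The second formula also holds for $j=0$, with $Z_0=\sqrt{1-\beta}\,Y_0-\sqrt\beta\,Ua$. This vector is standard Gaussian and independent of $H$. Hence $Y_0,\dots,Y_N$ are i.i.d. given $H$.

On the other hand, for $j\ge1$,
$$\sqrt{1+\rho^2}\,Y_j=\rho Ua+Z'_j,\qquad Z_j':=\sqrt{1+\rho^2}\,\big(\beta Y_0+\sqrt{1-\beta}\,Z_j\big).$$
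Since $\beta^2+1-\beta=1/(1+\rho^2)$, the vector $Z'_j$ is standard Gaussian. The pair $(Y_0,Z_j')$ is independent of $(U,a)$ and has correlation
$$s:=\beta\sqrt{1+\rho^2}\le2\rho^2 .$$
In particular, given $U$, the vector $\sqrt{1+\rho^2}\,Y_j$ has law $Q_U$.

**Step 2: the auxiliary points are rarely visible.** For $j\ge1$, let $F_j$ be the event $V_U(\varphi(Y_j))>1/(8bN)$. By (7) and Markov's inequality,
$$\varepsilon:=\mathbb P(F_j)\le(8bN)^2\cdot8bJ/n\le Cb^7J/n .$$
Gaussian hypercontractivity [17, Ch. 11] states that standard Gaussian vectors $Y,Z$ with correlation $s\in[0,1]$ satisfy
$$\mathbb P(Y\in A,\,Z\in A')\le(\gamma(A)\gamma(A'))^{1/(1+s)}.$$
Apply this to $(Y_0,Z'_j)$ conditionally on $(U,a)$, and then use Jensen's inequality. This gives
$$\mathbb P(\{Y_0\in B'\}\cap F_j)\le(p\varepsilon)^{1/(1+s)}.\tag{9}$$

**Step 3: conditioning on $B'$.** Let $u(H)=\mathbb P(Y_0\in B'\mid H)$, which is positive. Define $\mathbb P'$ by
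$$\frac{d\mathbb P'}{d\mathbb P}=\frac{\mathbf 1_{B'}(Y_0)}p\prod_{j=1}^N\frac{\mathbf 1_{B'}(Y_j)}{u(H)} .$$
The $j$-th factor of the product integrates to one over $Z_j$, so $\mathbb P'$ is a probability measure. We record four facts.

(i) Under $\mathbb P'$, the matrix $U$ keeps its law and is independent of $Y_0$, and $Y_0\in B'$. By the definition of $B$,
$$\mathbb P'\big(V_U(\varphi(Y_0))>1/(8b)\big)\ge\zeta .$$

(ii) The density is a function of $(H,Y_0,\dots,Y_N)$ that is symmetric in the $Y_j$, so these remain exchangeable under $\mathbb P'$. By Lemma 4.4(1), at most $2b$ of the terms $\varphi(Y_0),\dots,\varphi(Y_N)$ fail to be generated by the other $N$. Hence $\varphi(Y_0)$ fails with $\mathbb P'$-probability at most $2b/(N+1)\le\zeta/4$.

(iii) We have $\mathbb P'(u(H)\le\zeta p/4)=p^{-1}\mathbb E\big[u(H)\mathbf 1_{u(H)\le\zeta p/4}\big]\le\zeta/4$.

(iv) Integrating out the $Z_i$ with $i\notin\{0,j\}$ and using (9) gives
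$$\mathbb P'\big(\{u(H)>\zeta p/4\}\cap F_j\big)\le\frac4{\zeta p^2}(p\varepsilon)^{1/(1+s)}.$$

**Step 4: conclusion.** If $\varphi(Y_0)$ is generated by the other terms and no $F_j$ occurs, Lemma 4.4(2) gives $V_U(\varphi(Y_0))\le1/(8b)$. The four facts therefore imply
$$\zeta\le\frac\zeta4+\frac\zeta4+\frac{4N}{\zeta p^2}(p\varepsilon)^{1/(1+s)},\qquad\text{so}\qquad p^{1+2s}\le(8N/\zeta^2)^{1+s}\varepsilon .$$
Since $1\le8N/\zeta^2\le Cb^4$, we obtain
$$p\le Cb^4\,(Cb^7J/n)^{1/(1+2s)}\le Cb^{11}J\,n^{2s-1}.$$
Finally, $2s\le4\rho^2$. ∎

### 5.3 Proof of Theorem 3.2(2)

Fix a realization of $\Phi$. Apply Proposition 4.5 to the set $B$ of Proposition 5.3. The resulting landmarks and map $\Psi$ do not depend on $U$. There are at most $2b$ landmarks and they lie in $\Phi(B^c)$. So, with probability at least $0.9$ over $U$, they all have visibility at most $1/(8b)$ against $Q_U$.

For $\theta\le1/2$, let $P_U^\pm=(1-\theta)Q_U+\theta\tau_U^\pm$. On the event above, Lemma 4.1 and Proposition 4.5 bound the distance between the two laws of the sketch by $\theta W_U$, where
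$$W_U:=en\Big\|\int\Psi\,d\mu_U\Big\|_2+n|\mu_U|(B)+9 .$$
We have $\mathbb E_U|\mu_U|(B)\le2\gamma_\rho(B)$, and $J\le2b$ because $b\ge\log_2n$. Lemma 5.2, Proposition 5.3 and $n\le\Gamma_\rho$ then give
$$\mathbb E_UW_U\le2e+2n\gamma_\rho(B)+9\le C_1b^{12}n^{4\rho^2},$$
with $C_1\ge1$ universal. Choose $\theta=(10C_1b^{12}n^{4\rho^2})^{-1}$, which does not depend on $\Phi$.

With probability at least $0.7$, three things hold together: $U$ is admissible, all landmarks have small visibility, and $\theta W_U\le1$. For such $U$ we have $\|P_U^+-P_U^-\|_{\rm TV}\ge\theta$. By (6), the risks of any decoder at $P_U^+$ and $P_U^-$ sum to at least $\theta/2$.

Both mixtures belong to $\mathfrak S_{k,\Delta,R}$ whenever $U$ is admissible. Integrating over admissible $U$ and over $\Phi$ yields $2\mathcal R_{n,b}\ge0.7\,\theta/2$. ∎

## 6 Conclusion and perspectives

When $k$ is polynomially related to $d$, the separation of order $\sqrt d$ in [11] is necessary for polynomial learning from any additive sketch of polynomial size. Below it, $\tilde O(kd)$ features still suffice, at a cost in samples that we determined up to a logarithm in the exponent.

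**Sharper exponents?** For $k\ge L$, a factor $\log L$ separates the exponents of the two bounds. We made no attempt to optimize the power $b^{-12}$, and subsampling suggests that $b^{-1/2}$ may be the right order.

**Efficient decoders?** Theorem 3.1 is information-theoretic. We do not know whether its least-squares problem can be solved in time polynomial in $n$, nor whether plain Fourier features can reach the same sketch size.

# Appendix

## A Proof of Theorem 3.1

Here $\kappa$ is the kernel (4). Let $\xi,\xi'$ be the mixing measures of two mixtures, and put $\nu=\xi-\xi'$ and $\mu=\nu*\gamma$. We first bound $\|\mu\|_{\rm TV}$ by $\|\mu\|_\kappa$, and then compress $\kappa$ to $m$ features. The integers $J$ and $N$ are local to this appendix.

### A.1 Simulating a narrow kernel with wide ones

Let $z(y)=\exp(-\|y\|_2^2/(8D))$. For a polynomial $q$, define
$$F(q):=\iint q(z(c-c'))\,d\nu(c)\,d\nu(c').$$
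For a standard Gaussian vector $Z$ and $\beta>0$,
$$\mathbb Ee^{-\beta\|y+\sqrt2Z\|_2^2}=(1+4\beta)^{-d/2}e^{-\beta\|y\|_2^2/(1+4\beta)}.$$
It follows that
$$\|\mu\|_\kappa^2=\sum_{j=1}^D2^{-j}\Big(1-\frac j{2D}\Big)^{d/2}F(z^j).$$
Each $F(z^j)$ is nonnegative, and $F(1)=0$. Since $d\le D$ and $1-x\ge4^{-x}$ on $[0,1/2]$, we get
$$0\le F(z^j)\le3^j\|\mu\|_\kappa^2\qquad(0\le j\le D).\tag{10}$$

We use the approximation of monomials due to Newman and Rivlin [16], with the proof given in [20].

**Lemma A.1.** *Let $N,J\ge1$ be integers with $\min(N,J)\le D$. There is a polynomial $q$ of degree at most $\min(N,J)$ such that*
$$\sup_{x\in[-1,1]}|x^N-q(x)|\le2e^{-J^2/(2N)},\qquad|F(q)|\le9^J\|\mu\|_\kappa^2 .$$

*Proof.* Let $T_j$ be the Chebyshev polynomials, and let $S$ be a sum of $N$ independent uniform signs. The recurrence $xT_j=(T_{j+1}+T_{|j-1|})/2$ gives $x^N=\mathbb E\,T_{|S|}(x)$. Take $q=\mathbb E[T_{|S|}\mathbf 1_{|S|\le J}]$. Hoeffding's inequality gives the first bound. The coefficients of $T_j$ have $\ell^1$-norm at most $3^j$, so (10) gives the second. ∎

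### A.2 Separated mixtures

**Proposition A.2.** *Assume (3) and $D=d$. Every difference $\mu$ of two elements of $\mathfrak S_{k,\Delta,R}$ satisfies $\|\mu\|_{\rm TV}\le\sqrt d\,e^{C\Lambda}\|\mu\|_\kappa$.*

*Proof.* We use the dipole decomposition of [11]. Pair an atom of $\xi$ with an atom of $\xi'$ when their distance is at most $\Delta/3$. Each atom has at most one partner. This writes $\nu$ as a sum of at most $2k$ dipoles
$$\nu_l=\pm\big(u_l\delta_{c_l}+v_l(\delta_{c_l}-\delta_{c_l'})\big),\qquad u_l,v_l\ge0,\qquad r_l:=\|c_l-c'_l\|_2\le\Delta/3 .$$
For an unpaired atom, $v_l=0$ and $c'_l=c_l$. By the triangle inequality, the segments $[c_l,c_l']$ are pairwise at least $\Delta/3$ apart. Since $\|\pi_c-\pi_{c'}\|_{\rm TV}\le\|c-c'\|_2$,
$$\|\mu\|_{\rm TV}\le\sum_l(u_l+v_lr_l).\tag{11}$$

**Case $k\ge L$.** Put $\sigma_l=u_l+v_lr_l/\Delta$. For a smooth function $f$, put
$$[f]:=\max\big(|f|,\ \Delta\|\nabla f\|_2,\ \Delta^2\|\nabla^2f\|_{\rm op}\big).$$
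Integrating along the two segments gives
$$\Big|\iint f(c-c')\,d\nu_l(c)\,d\nu_{l'}(c')\Big|\le\sigma_l\sigma_{l'}\sup[f],\tag{12}$$
where the supremum is over differences of points of those segments.

Take $N=\lceil8C_2L^2\log k\rceil$, with $C_2$ a large universal constant. Choosing $C_0^2\ge9C_2$ in (3) ensures $N\le d$. We have $z^N(y)=e^{-\lambda\|y\|_2^2/\Delta^2}$, where $\lambda=N/(8L^2)\ge C_2\log k\ge1$.

The diagonal terms of $F(z^N)$ equal
$$u_l^2+2v_l(u_l+v_l)\big(1-e^{-\lambda r_l^2/\Delta^2}\big)\ \ge\ u_l^2+v_l^2r_l^2/\Delta^2\ \ge\ \sigma_l^2/2 .$$
For the other terms, $\|y\|_2\ge\Delta/3$, so $w:=\lambda\|y\|_2^2/\Delta^2\ge\lambda/9$. For $C_2$ large,
$$[z^N](y)\le(1+18w+36w^2)e^{-w}\le Ce^{-\lambda/18}\le\frac1{16k}.$$
Using (12) and $(\sum_l\sigma_l)^2\le2k\sum_l\sigma_l^2$, we obtain $F(z^N)\ge\frac38\sum_l\sigma_l^2$.

Apply Lemma A.1 with $J=\lceil\sqrt{2N\log(32kN^4)}\,\rceil$. Since $L\le k$, we have $J\le CL\log k$. The polynomial $E(x)=x^N-q(x)$ is bounded by $1/(16kN^4)$ on $[-1,1]$. Markov's inequality states that $\|P'\|_\infty\le N^2\|P\|_\infty$ on $[-1,1]$ for polynomials of degree at most $N$. So $E$, $E'$ and $E''$ are all bounded by $1/(16k)$.

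Moreover, $\|\nabla z\|_2\le1/(2\sqrt d)$, $\|\nabla^2z\|_{\rm op}\le1/(4d)$ and $\Delta\le\sqrt d$. The chain rule gives $[E\circ z]\le1/(16k)$ everywhere. By (12), $|F(E)|\le\frac18\sum_l\sigma_l^2$. Therefore
$$9^J\|\mu\|_\kappa^2\ge F(q)\ge\frac14\sum_l\sigma_l^2\ge\frac1{8k}\Big(\sum_l\sigma_l\Big)^2 .$$
By (11), $\|\mu\|_{\rm TV}\le\Delta\sum_l\sigma_l\le\sqrt{8kd}\,3^J\|\mu\|_\kappa$. This suffices, since $\Lambda\ge L\log k$.

**Case $k<L$.** Here $2k\le d$. Write $z(c-c')=\langle\phi(c),\phi(c')\rangle$ with unit vectors $\phi(c)$ in a real Hilbert space, so that $F(z^j)=\|\int\phi^{\otimes j}d\nu\|^2$. Let $f$ be a product of at most $2k$ functions $s+\langle w,\phi(\cdot)\rangle$ with $|s|\le1$ and $\|w\|\le1$. Expanding the product and using (10) gives
$$\Big|\int f\,d\nu\Big|\le M:=12^k\|\mu\|_\kappa .$$

Fix $l$, and let $P(c)=\prod_y(1-z(c-y))$, where $y$ ranges over the at most $2k-1$ atoms of the other dipoles. The function $P$ vanishes at those atoms and is $(k/\sqrt d)$-Lipschitz. At $c_l$ and $c_l'$, each factor is at least $1-e^{-1/(72L^2)}\ge(12L)^{-2}$. So $P\ge\omega:=(12L)^{-4k}$ at both points.

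If $r_l>0$, let $w$ be the unit vector along $\phi(c_l')-\phi(c_l)$. This difference has norm at least $r_l/\sqrt{8d}$. Taking $f=P\cdot\langle w,\phi(\cdot)-\phi(c_l)\rangle$ gives
$$v_lr_l\le3\sqrt d\,M/\omega,$$
which is trivial if $r_l=0$. Taking $f=P$ then gives
$$u_l\,\omega\le M+v_lr_lk/\sqrt d\le4kM/\omega .$$
By (11), $\|\mu\|_{\rm TV}\le\sqrt d\,(CL)^{8k}\|\mu\|_\kappa$. This suffices, since $L>2$ and $\Lambda\ge k\log L$. ∎

### A.3 Mixtures without separation

**Proposition A.3.** *With $\epsilon,\ell,D$ as in Theorem 3.1(2), every difference $\mu$ of two elements of $\mathfrak S_{k,0,R}$ satisfies $\|\mu\|_{\rm TV}\le\epsilon+e^{C\sqrt{D\ell}}\|\mu\|_\kappa$.*

*Proof.* Write $\nu=\sum_{j=1}^K\nu_j\delta_{c_j}$ with $K\le2k$. Let $\mathbf M_{ij}=e^{-\|c_i-c_j\|_2^2/2}$, so that $\nu^\top\mathbf M\nu=F(z^{4D})$. Put $\mu_i=\sum_j\mathbf M_{ij}\nu_j\pi_{c_j}$. Identifying measures with their densities, Cauchy–Schwarz gives
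$$\|\mu_i\|_{\rm TV}^2\le\int\frac{\mu_i^2}{\pi_{c_i}}=\sum_{j,l}\mathbf M_{ij}\mathbf M_{il}\,\nu_j\nu_l\,e^{\langle c_j-c_i,\,c_l-c_i\rangle}=F(z^{4D}).$$

We next use Vybíral's inequality $\mathbf M\succeq\mathbf 1\mathbf 1^\top/K$ [23]. To check it, write $\mathbf M_{ij}=\langle e_i,e_j\rangle^2$ with unit vectors $e_i\in\mathbb R^K$. Then $x^\top\mathbf Mx=\|\sum_ix_ie_ie_i^\top\|_F^2\ge(\sum_ix_i)^2/K$.

It follows that $\mathbf 1=\mathbf M^{1/2}w$ for some $w$ with $\|w\|_2\le\sqrt K$. Let $\lambda=\epsilon/(2\sqrt K)$ and $x=(\mathbf M+\lambda^2I)^{-1}\mathbf 1$. Then $\|x\|_2\le\sqrt K/(2\lambda)$, and
$$\mu=\sum_ix_i\mu_i+\lambda^2\sum_jx_j\nu_j\pi_{c_j}.$$
Hence
$$\|\mu\|_{\rm TV}\le(2k)^{3/2}\epsilon^{-1}F(z^{4D})^{1/2}+\epsilon/2 .$$

Apply Lemma A.1 with $N=4D$ and $J=\lceil\sqrt{96D\ell}\,\rceil\le D$. The uniform error is at most $2e^{-12\ell}\le\epsilon^4/(128k^3)$. Since $\|\nu\|_{\rm TV}\le2$,
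$$F(z^{4D})\le9^J\|\mu\|_\kappa^2+\frac{\epsilon^4}{32k^3}.$$
Thus $\|\mu\|_{\rm TV}\le\epsilon+(2k)^{3/2}\epsilon^{-1}3^J\|\mu\|_\kappa$, which proves the claim. ∎

### A.4 From the kernel to a finite sketch

Discretize the means in $\ell^2$ and the weights in $\ell^1$, both at scale $1/(2n)$. This gives a $1/n$-net of $\mathfrak S_{k,0,R}$ for $\|\cdot\|_{\rm TV}$ with at most $(5nR)^{k(d+1)}$ elements.

Fix a difference $\mu$ of two elements of the net. The variable $\int g_j\,d\mu$ is centered Gaussian with variance $\|\mu\|_\kappa^2$, so its absolute value is at least $\|\mu\|_\kappa/4$ with probability at least $0.8$. Since $\kappa(x,x)\le1$,
$$\mathbb E\int\big|g_j-[g_j]_T\big|\,d|\mu|\le2e^{-T^2/2}=2/n .$$
By Markov's inequality, with probability at least $0.6$,
$$\Big|\int[g_j]_T\,d\mu\Big|\ge\frac{\|\mu\|_\kappa}4-\frac{10}n .$$
By Hoeffding's inequality, this holds for at least $m/4$ indices $j$, except with probability $e^{-m/5}$. In that case $\|\mu\|_\kappa\le8T\|\mathcal A(\mu)\|_2+40/n$.

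Take a union bound over pairs of net elements. Both $\|\cdot\|_\kappa$ and $\|\mathcal A(\cdot)\|_2$ are dominated by $\|\cdot\|_{\rm TV}$. So, with probability at least $1-\zeta$,
$$\|\tau-\tau'\|_\kappa\le8T\big(\|\mathcal A(\tau)-\mathcal A(\tau')\|_2+8/n\big)\qquad\forall\tau,\tau'\in\mathfrak S_{k,0,R}.$$
Together with Propositions A.2 and A.3, this proves both LRIP statements.

Finally, fix a good realization of $\Phi$ with $m=O(kd\log(nR))$, and round each coordinate of $\sqrt m\,\Phi$ to the nearest multiple of $1/n$. The sum of $n$ rounded feature vectors can be stored exactly in $(\mathbb Z/(2n^2+1)\mathbb Z)^m$, which takes $O(kd\log^2(nR))$ bits. Rounding moves $\mathbf y$ by at most $1/n$. The argument for (2) then gives a risk of at most $4C_{\mathcal A}/\sqrt n+\eta$. ∎
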